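\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{Remark}

\def\E{\mathbf{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\newcommand{\ml}[2]{\mathcal{L}(#1 \to #2)}

\begin{document}
\sloppy

\title{Short Proofs of Information-theoretic Bounds on the Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bounds of Issa, Esposito, and Gastpar on the probability of an event that involves two dependent random variables. Their main result, a closed-form bound in terms of mutual information, is proved here with one application each of the Cauchy--Schwarz and Jensen inequalities, followed by the completion of a square. The proof is self-contained and takes no derivatives. Their lautum information, maximal leakage, and $J_\infty$ bounds are also proved. The last of these turns out to be a weighted average of two one-line estimates, and it holds without the restriction originally placed on the event.
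\end{abstract}

\section{Introduction}

The output $Y$ of a learning algorithm depends on its training data $X$, so concentration inequalities for a fixed hypothesis do not apply to it directly. Dwork \emph{et al.}~\cite{Dwork} controlled this dependence through differential privacy. Russo and Zou~\cite{RussoZou} and Xu and Raginsky~\cite{XuRaginsky} used mutual information to bound the expected error, and Bassily \emph{et al.}~\cite{Bassily} and Feldman and Steinke~\cite{FeldmanSteinke} used it to bound the probability of a bad event.

Issa, Esposito, and Gastpar~\cite{IEG} improved the latter bound by an unbounded factor. We take this closed-form bound~\cite[Corollary~1]{IEG}, which their abstract singles out, as their main theorem. They also gave bounds in terms of lautum information, maximal leakage, and $J_\infty$. Later, Esposito \emph{et al.}~\cite{EGI} treated R\'enyi and $f$-divergences, and Liu \emph{et al.}~\cite{LFG} derived many such inequalities from data processing. The KL bound in~\cite[Theorem~2]{LFG} retains a free parameter, and we know of no proof of the closed form other than the original one.

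That proof applies data processing and quotes the entropy estimate
\begin{align}\label{eq:lin}
h(p)\le(\log 4)\sqrt{p(1-p)},
\end{align}
which is Lin's inequality~\cite[Theorem~8]{Lin}; see also Jayram and Ar{\i}kan~\cite{JA}. It then differentiates to locate the roots of the resulting equation, solves a quadratic through its discriminant, and differentiates again, with a case distinction, to prove monotonicity.

In this paper we shorten the argument in two ways. First, we replace~\eqref{eq:lin} by a dual inequality that can be proved in one line. Second, we work with the odds of the event. A completed square then gives the bound, and the form in which it appears yields monotonicity with no further calculation. We also give a direct proof of the $J_\infty$ bound, which~\cite{IEG} obtains by adapting an argument of Issa and Gastpar~\cite{IG}. The lautum and maximal leakage bounds already have short proofs. We include them for completeness and claim no new idea for either.

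\section{Main Results}

Logarithms are natural, $h$ is the binary entropy function, and $c:=\log 2$. We write $P_XP_Y$ for the product of the marginals of $P_{XY}$.

\subsection{KL Divergence/Mutual Information Bounds}

We use Jensen's inequality in the following standard form (the easy half of the Donsker--Varadhan formula). If $D(P\|Q)<\infty$ and $w\ge0$ takes finitely many values and is positive $P$-almost surely, then
\begin{align}\label{eq:jensen}
\E_P[\log w]\le D(P\|Q)+\log\E_Q[w].
\end{align}
Indeed, with $\rho=dP/dQ$,
\begin{align*}
\E_P[\log(w/\rho)]\le\log\E_P[w/\rho]\le\log\E_Q[w].
\end{align*}

For $q\in(0,1)$ and $y\in[0,-\log q]$, put
\begin{gather*}
a:=-\log q-y\ge0,\qquad b:=\log(1-q)+y,\\
\ell:=a+b=\log\frac{1-q}{q},\qquad g:=c^2+ab,
\end{gather*}
and define
\begin{align}
F_q(y)&:=\frac{2c^2+b\ell+2c\sqrt g}{\ell^2+4c^2},\label{eq:F}\\
\hat f_q(y)&:=\frac{\ell^2+4c^2}{\ell^2+c^2}\,F_q(y).\label{eq:fhat}
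\end{align}
The function $\hat f_q$ is the one stated in~\cite[Corollary~1]{IEG}, where $q\le1/2$ is assumed. The smaller function $F_q$ is the larger root of the quadratic in the proof given there.

\begin{Theorem}\label{thm:KL}
Let $q\in(0,1)$. On $[0,-\log q]$ we have $g\ge0$, and both $F_q$ and $\hat f_q$ are concave and non-decreasing. If $P$ and $Q$ are distributions and $E$ is an event with $Q(E)=q$ and $D(P\|Q)\le y\le-\log q$, then
\begin{align}\label{eq:main}
P(E)\le F_q(y)\le\hat f_q(y).
\end{align}
In particular, $P_{XY}(E)\le\hat f_q(I(X;Y))$ whenever $P_XP_Y(E)=q$ and $I(X;Y)\le-\log q$.
\end{Theorem}

\begin{IEEEproof}
For $t>0$, the Cauchy--Schwarz inequality gives
\begin{align*}
(2^t-1)(2^{1/t}-1)&=\sum_{k\ge1}\frac{c^kt^k}{k!}\,\sum_{k\ge1}\frac{c^kt^{-k}}{k!}\\
&\ge(e^c-1)^2=1,
\end{align*}
which rearranges to
\begin{align}\label{eq:kraft}
2^{-1/t}+2^{-t}\le1.
\end{align}
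Let $w=2^{-1/t}/q$ on $E$ and $w=2^{-t}/(1-q)$ off $E$. Then $\E_Q[w]\le1$, so~\eqref{eq:jensen} gives $\E_P[\log w]\le y$. With $p:=P(E)$, this reads
\begin{align}\label{eq:linear}
p\,(a-c/t)\le(1-p)(b+ct).
\end{align}
If $0<p<1$, choose $t=\sqrt{p/(1-p)}$ to get $at^2-2ct\le b$. Multiplying by $a$ and adding $c^2$ gives
\begin{align}\label{eq:square}
(at-c)^2\le g.
\end{align}
Since $P=Q$ is admissible for every $y$, this shows that $g\ge0$ on the whole interval. It also shows that $at\le r:=c+\sqrt g$, that is,
\begin{align}\label{eq:odds}
p\le\frac{r^2}{r^2+a^2}.
\end{align}
This also holds for $p=0$, and for $p=1$, where letting $t\to\infty$ in~\eqref{eq:linear} forces $a=0$.

The right-hand side of~\eqref{eq:odds} is $F_q(y)$. Indeed, $r^2=2cr+ab$, so the numerator in~\eqref{eq:F} is $r^2+b^2$, and
\begin{align*}
(r^2+a^2)(r^2+b^2)&=r^2(a+b)^2+(r^2-ab)^2\\
&=r^2(\ell^2+4c^2).
\end{align*}

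Finally, $F_q$ is concave by~\eqref{eq:F}, because $b$ is affine and $g$ is concave in $y$. The expression $r^2/(r^2+a^2)$ attains its maximum, $1$, at the right endpoint, where $a=0$. A concave function with this property is non-decreasing. The claims for $\hat f_q$ follow, since it is $F_q$ times a constant greater than~$1$. For the last statement, take $P=P_{XY}$ and $Q=P_XP_Y$.
\end{IEEEproof}

\begin{Remark}
The individual ingredients are known. Inequality~\eqref{eq:kraft} has appeared as a problem, with solutions by calculus~\cite{KTH}. It is the convex dual of~\eqref{eq:lin}, so the proof retains the relaxation chosen in~\cite{IEG}. The Cauchy--Schwarz step is the classical multiplicative convexity of power series with non-negative coefficients (see~\cite{Niculescu}). Two-valued test functions are used in~\eqref{eq:jensen} in both~\cite{IEG} and~\cite{LFG}. Our contribution is to combine these ingredients with~\eqref{eq:square} and~\eqref{eq:odds} into a complete proof of the closed form.
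\end{Remark}

\subsubsection{Comparison with the earlier bound}

In our notation, the bound of~\cite{Bassily,FeldmanSteinke} is $P(E)\le(y+c)/(a+y)$. The unbounded improvement found in~\cite{IEG} can be read from~\eqref{eq:odds}. Since $b\le y$, we have $r\le2c+\sqrt{ay}$. For $a>0$ we also have $\hat f_q(y)\le4F_q(y)\le4r^2/a^2$. Hence
\begin{align*}
\frac{\hat f_q(y)}{(y+c)/(a+y)}
\le\frac4c\Big(1+\frac ya\Big)\Big(\frac{2c}{\sqrt a}+\sqrt y\Big)^2.
\end{align*}
The right-hand side tends to $0$ as $q\to0$ and $y\to0$, at any relative rate, because $a\to\infty$.

\subsubsection{Lautum information bound}

Reversing the divergence in~\eqref{eq:jensen} gives~\cite[Theorem~1]{IEG}.

\begin{Theorem}\label{thm:lautum}
For distributions $P$ and $Q$ and an event $E$ with $P(E)\le1/2$,
\begin{align*}
P(E)\le1-e^{-h(Q(E))-D(Q\|P)}.
\end{align*}
In particular, if $P_{XY}(E)\le1/2$, then
\begin{align*}
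P_{XY}(E)\le1-e^{-h(P_XP_Y(E))-L(X;Y)},
\end{align*}
where $L(X;Y)=D(P_XP_Y\|P_{XY})$ is the lautum information of Palomar and Verd\'u~\cite{lautum}.
\end{Theorem}

\begin{IEEEproof}
We may assume $D(Q\|P)<\infty$. Write $p=P(E)$ and $q=Q(E)$, and let $w=q$ on $E$ and $w=1-q$ off $E$. Then~\eqref{eq:jensen}, with $P$ and $Q$ exchanged, gives
\begin{align*}
e^{-h(q)-D(Q\|P)}\le pq+(1-p)(1-q)\le1-p,
\end{align*}
where the last step uses $p\le1-p$.
\end{IEEEproof}

\subsection{Maximal Leakage Bound}

From now on, $\X$ and $\Y$ are finite and $E_y:=\{x:(x,y)\in E\}$ for $y\in\Y$. With extrema taken over the support of $P_X$, let
\begin{align*}
M&:=\sum_y\max_xP_{Y|X}(y|x),\\
m&:=\sum_y\min_xP_{Y|X}(y|x).
\end{align*}
The maximal leakage is $\ml{X}{Y}=\log M$~\cite{IWK}. The first inequality below is~\cite[Theorem~2]{IEG}.

\begin{Theorem}\label{thm:leak}
Let $\alpha\in[0,1]$, and suppose that $P_X(E_y)\le\alpha$ for every $y$. Then
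\begin{align}
P_{XY}(E)&\le\alpha M=\alpha e^{\ml{X}{Y}},\label{eq:upper}\\
1-P_{XY}(E)&\ge(1-\alpha)m.\label{eq:lower}
\end{align}
\end{Theorem}

\begin{IEEEproof}
In the sum
\begin{align*}
P_{XY}(E)=\sum_y\sum_{x\in E_y}P_X(x)P_{Y|X}(y|x),
\end{align*}
replace $P_{Y|X}(y|x)$ by its maximum over $x$ to get~\eqref{eq:upper}. In the same sum for $E^c$, replace it by its minimum and use $P_X(\X\setminus E_y)\ge1-\alpha$ to get~\eqref{eq:lower}.
\end{IEEEproof}

\begin{Remark}
The estimate behind~\eqref{eq:upper} is the one in~\cite{IEG} and~\cite[Corollary~5]{LFG}, written without conditioning on $Y$. The quantity $m$ is the Doeblin coefficient (see~\cite{MS}), and $-\log m$ is the maximal cost leakage~\cite{IWK}. For lower bounds of the type~\eqref{eq:lower}, see Esposito \emph{et al.}~\cite{EVG}.
\end{Remark}

\subsection{$J_\infty$-Bound}

The measure of Issa and Gastpar~\cite{IG} is $J_\infty(X;Y)=(M-m)/2$. Taking the extrema over all of $\X$ can only increase it, so the next theorem holds under either convention. It is~\cite[Theorem~3]{IEG} with the assumption $\alpha\le1/2$ removed.

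\begin{Theorem}\label{thm:J}
Let $\alpha\in[0,1]$, and suppose that $P_X(E_y)\le\alpha$ for every $y$. Then
\begin{align}\label{eq:J}
P_{XY}(E)\le\alpha\big(1+2(1-\alpha)J_\infty(X;Y)\big).
\end{align}
\end{Theorem}

\begin{IEEEproof}
With $p=P_{XY}(E)$, \eqref{eq:upper} and~\eqref{eq:lower} give
\begin{align*}
p-\alpha&=(1-\alpha)p-\alpha(1-p)\\
&\le\alpha(1-\alpha)(M-m),
\end{align*}
which is~\eqref{eq:J}.
\end{IEEEproof}

\begin{Remark}
The right-hand side of~\eqref{eq:J} is the average of the upper bounds $\alpha M$ and $1-(1-\alpha)m$, with weights $1-\alpha$ and $\alpha$. The smaller of these two bounds is therefore always at least as good as the $J_\infty$ bound.
\end{Remark}

\end{document}
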